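# Sequential Shortest Path Interdiction without Ties: Lower Bounds under Total-Cost Feedback

Claude

*Autonomous unpublished manuscript*

An interdictor repeatedly blocks at most $k$ of the $m$ arcs of a directed network with partly unknown costs, and sees only the cost of the shortest remaining path. Yang, Borrero, Prokopyev and Sauré give policies that reach the full-information optimum within $\binom mk+1$ periods. When shortest paths are unique, much faster convergence seems possible, because blocking one more arc reveals whether the evader was using it. Indeed, the optimum for budget $k-1$ can then be found in $O(m^2)$ periods. We show that the last unit of budget is far harder to place. For every fixed $k\ge2$, there are instances with unique shortest paths on which every policy, even a randomized one, needs $\Omega(m^{\lfloor k/2\rfloor})$ expected periods to come within any prescribed factor of the optimum. If all origin–destination paths must have different costs, exact optimization still takes $\Omega(m^{\lfloor k/3\rfloor})$ periods.

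In these instances the interdictor knows the cost of every arc that the evader uses against fewer than $k$ blocked arcs. Under this assumption and uniqueness, we give a randomized policy that comes within a factor $n$, the number of nodes, in $\tilde O(m^{\lfloor k/2\rfloor+2})$ expected periods. With ties, the same task takes $\Omega(m^k)$ periods. For this approximation problem, excluding ties therefore halves the exponent, up to an additive constant.

*Key words*: network interdiction, shortest path, limited feedback, time-stability, lower bounds

## 1. Introduction

**Background and Motivation.** In shortest path interdiction, an interdictor (she) removes at most $k$ arcs from a network so as to lengthen the shortest path of an evader (he); see Israeli and Wood (2002). Borrero et al. (2016) introduced a repeated version in which she must learn the arc costs from his responses. They measure a policy by its *time-stability*, the period from which its decisions are as good as those made with full information. When the evader's path is observed, time-stability linear in the number of arcs $m$ is achievable (Borrero et al. 2016, 2019).

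Yang et al. (2021) consider *standard feedback*, which reveals only the total cost of the path. Their greedy, robust and non-repetitive (GRN) policies have time-stability at most $\binom mk+1$. They show that GRN policies that never update their uncertainty set can attain this bound. This leaves open how much a better policy could gain.

**Ties and Limited Feedback.** If shortest paths may tie, a simple example shows that the exponent $k$ cannot be lowered (Example 1). There, many equally cheap routes hide one another, which would be unusual in a smuggling network. Without ties, the interdictor can *probe*: she blocks one additional arc and checks whether the cost rises. Probing recovers the evader's path whenever a unit of budget is free. It is therefore natural to expect that uniqueness of the evader's response restores polynomial convergence.

A related problem has such a dichotomy. Bei et al. (2015) study linear programs with hidden constraints, where each trial returns the index of a violated constraint. If an adversary picks the index, they prove a lower bound whose exponent is half the dimension. If the most violated constraint is returned and the input is nondegenerate, they give a polynomial algorithm.

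**Contribution.** We show that uniqueness does not restore polynomial convergence in shortest path interdiction. For fixed $k$, our results are as follows.

- With unique shortest paths, every policy needs $\Omega(m^{\lfloor k/2\rfloor})$ periods in the worst case, even to approximate the optimum within a prescribed factor (Theorem 1).
- With all origin–destination path costs distinct, every policy needs $\Omega(m^{\lfloor k/3\rfloor})$ periods in the worst case to reach the exact optimum (Theorem 2).
- Suppose that shortest paths are unique and that the arcs used against fewer than $k$ blocked arcs have known costs, as in both constructions. Then $\tilde O(m^{\lfloor k/2\rfloor+2})$ expected periods suffice for an $n$-approximation (Theorem 3). On this class, the exponent of Theorem 1 is optimal up to an additive 2.

Here $\tilde O$ hides powers of $\log m$. We know of no earlier superpolynomial lower bound for this model that covers all policies and excludes ties.

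Several ingredients come from elsewhere. Paths whose successive exits get cheaper appear in lower bounds for fault-tolerant distance preservers (Parter 2015, Bodwin et al. 2017). Protecting a connection by $k+1$ parallel arcs is standard; see Ketkov and Prokopyev (2020). The upper bound uses the lattice of minimum cuts (Picard and Queyranne 1980), the description of sublattices by pairwise constraints (Topkis 1976), and the sampling argument of Clarkson (1995) and Kane et al. (2017). We reprove the facts that we need from these works.

Section 2 gives the model and explains the role of ties. Section 3 builds a network whose unknown arcs cannot be probed, and Section 4 derives the lower bounds from it. Section 5 gives the upper bound and Section 6 concludes. Proofs are collected in Appendix A.

## 2. Mathematical Model and the Role of Ties

### 2.1. Problem Description

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs, origin $1$ and destination $n$. Arc costs $c_a$ are nonnegative, directed cycles have positive cost, and no $k$ arcs separate $1$ from $n$. We allow parallel arcs. Subdividing every arc removes them, and affects our lower bounds only by doubling $m$. We write $[L]:=\{1,\dots,L\}$.

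For $I\subseteq A$, let $G(I):=(N,A\setminus I)$, and let $z(I)$ be the cost of a shortest $1$–$n$ path in $G(I)$. Put $z^*_k:=\max\{z(I):|I|\le k\}$.

The interdictor knows $G$ and a box $\mathcal C^0=\prod_a[\ell_a,u_a]$ containing $c$. In each period $t\in\{0,\dots,T\}$ she blocks a set $I^t$ with $|I^t|\le k$ and observes $z(I^t)$. A policy may randomize, use the whole history, and perform unlimited computation. For $\rho\ge1$, define
$$\tau_\rho:=\min\{t\ge0:\ \rho\,z(I^s)\ge z_k^*\ \text{ for all } t\le s\le T\}.$$
Thus $\tau_1$ is the usual time-stability, and $\tau_\rho=T+1$ if the last decision misses the target.

**Definition 1.** The cost vector $c$ is *tie-free* if $G(I)$ has a unique shortest $1$–$n$ path, denoted $P(I)$, whenever $|I|\le k$. It is *path-distinct* if no two simple $1$–$n$ paths of $G$ have the same cost. ■

**Definition 2.** An arc is *routine* if it lies on a shortest $1$–$n$ path of $G(J)$ for some $J$ with $|J|\le k-1$. An instance has *known routine arcs* if $\ell_a=u_a$ for every routine arc $a$. ■

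Path-distinct vectors are tie-free. Definition 2 describes an interdictor who knows the routes used under lighter enforcement, but not the evader's last resorts.

### 2.2. What Ties Change

All our lower bounds use the following standard counting argument.

**Lemma 1.** *Consider $M\le T$ cost vectors $c^\theta\in\mathcal C^0$, with value functions $z_\theta$, and $M$ distinct feasible sets $I_\theta$. Suppose that one function $f$ satisfies*
$$z_\theta(I)=f(I)\quad\text{and}\quad \rho\,z_\theta(I)<z_\theta(I_\theta)$$
*for every $\theta$ and every feasible $I\ne I_\theta$. Then every policy has $\mathbb E[\tau_\rho]\ge (M-1)/2$ for some $\theta$.*

**Example 1.** Take $k$ internally disjoint $1$–$n$ paths, each with $L\ge2$ arcs of known cost zero. Give each inner node an extra arc from node $1$ and an extra arc to node $n$. For $x\in[L]^k$, let $I_x$ contain arc $x_j$ of path $j$ for each $j$.

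Fix $\theta\in[L]^k$. On path $j$, the extra arc into a node before arc $\theta_j$ costs $1$, and so does the extra arc out of a node after arc $\theta_j$. All other extra arcs cost $\rho+1$. Then $z(I_\theta)>\rho$, and $z(I_x)=1$ for $x\neq\theta$. Every other feasible set has value $0$. Since $m\le3kL$, Lemma 1 gives a lower bound of $\Omega(m^k)$ for fixed $k$, with known routine arcs. ■

Without ties, probing simulates response-perfect feedback for budget $k-1$. A dimension argument like that of Borrero et al. (2019) then gives the following.

**Proposition 1.** *For tie-free costs, a deterministic policy with budget $k$ finds a set $J$ with $|J|\le k-1$ and $z(J)=z^*_{k-1}$ within $(m+1)^2$ periods.*

## 3. A Network Whose Unknown Arcs Cannot Be Probed

In Example 1, each coordinate where $x$ differs from $\theta$ opens its own escape route. To remove the ties, we let only the last such coordinate count. Its route must then check the later coordinates, by passing through arcs that $I_x$ might block. The difficulty is that those arcs also lie on cheap paths when some budget is free, so probing could expose the check.

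We therefore represent each coordinate by a *road* and one or two *tracks*. The roads set the cost of reaching the check, and the check takes place on the tracks.

### 3.1. Construction

Fix $d\in\{1,2\}$, $k\ge d+1$ and $L\ge2$, and let $h:=\lfloor k/(d+1)\rfloor$. For $j\in[h]$, put $w_j:=(hL+2)(L+1)^{h-j}$, so that
$$w_j=L\sum_{j'>j}w_{j'}+hL+2. \tag{1}$$
Let $v_1,\dots,v_h$ be positive integers, to be chosen later.

For $j\in[h]$, *level* $j$ has nodes $r_{j,i}$ and $q^\sigma_{j,i}$ for $0\le i\le L$, and nodes $p^\sigma_{j,i}$ for $i\in[L]$, where $\sigma\in[d]$. Level $0$ is the single node $r_{0,L}$, and level $h+1$ is the single node $r_{h+1,0}$. The origin is $r_{1,0}$ and the destination is $r_{h,L}$.

A *link* is a bundle of $k+1$ parallel arcs, so it survives every interdiction. Table 1 lists the *public* arcs at each *position* $i\in[L]$ of each level $j\in[h]$. There are also $k-(d+1)h$ public *padding arcs*, of base cost zero, from the origin to the destination.

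**Table 1** Public arcs, for $j\in[h]$, $i\in[L]$ and $\sigma\in[d]$

| Name | From | To | Base cost |
|---|---|---|---|
| road arc | $r_{j,i-1}$ | $r_{j,i}$ | $0$ |
| connector | $q^\sigma_{j,i-1}$ | $p^\sigma_{j,i}$ | $0$ |
| gate | $p^\sigma_{j,i}$ | $q^\sigma_{j,i}$ | $0$ |
| exit link | $r_{j,i-1}$ | $r_{j+1,0}$ | $w_j(L+1-i)$ |
| tap link | $r_{j,i-1}$ | $p^\sigma_{j,i}$ | $w_j(L+1-i)-1$ |
| return link | $q^\sigma_{j,i}$ | $r_{j,i}$ | $0$ |
| entry link | $r_{j-1,L}$ | $r_{j,i}$ | $v_j\,i$ |

The road arcs of a level form its road. The connectors and gates with superscript $\sigma$ form its track $\sigma$. Let $B$ be $hL+2$ plus the total base cost of all public arcs.

In Section 4 we add *private* arcs and define a cost vector $c^\theta$ for each $\theta\in[L]^h$, subject to two conditions.

**C1:** Every cost is a nonnegative integer base cost plus a nonnegative *surcharge*. Public costs do not depend on $\theta$, and the public surcharges sum to less than $1/2$.

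**C2:** Under $c^\theta$, each private arc is either *dormant*, with base cost at least $2B$, or *active*. An active arc is of one of two kinds:

- A *transfer* leads from $r_{h+1,0}$ to a node $q^\sigma_{h,0}$, or from a $q$-node of level $j+1$ to a node $q^\sigma_{j,0}$.
- A *bridge* leads from a $q$-node to an $r$-node and has base cost at least $B$.

We let $\mathcal C^0$ be the smallest box containing all the $c^\theta$, so public costs are known. Every directed cycle contains a dormant arc, a bridge, or an arc of an exit or entry link. Its cost is therefore positive.

### 3.2. The Evader's Responses

For $x\in[L]^h$, let $I_x$ consist of the padding arcs and, in each level $j$, the road arc and the $d$ gates at position $x_j$. Then $|I_x|=k$. The key property of the network is that no other decision reveals anything.

**Lemma 2.** *If $|I|\le k$ and $I$ is not one of the sets $I_x$, then $z(I)<B$, and every shortest $1$–$n$ path of $G(I)$ uses only public arcs. In particular, the routine arcs are known.*

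To describe the response to $I_x$, call the following nodes *near*: the node $r_{h+1,0}$, the nodes $r_{j,i}$ and $q^\sigma_{j,i}$ with $i<x_j$, and the nodes $p^\sigma_{j,i}$ with $i\le x_j$. All other nodes are *far*.

The *descent* $E_x$ is the path from the origin to $r_{h+1,0}$ that follows the roads and takes the cheapest arc of the exit link at position $x_j$ of each level $j$. Its base cost is
$$D(x):=\sum_{j\in[h]}w_j(L+1-x_j).$$

**Lemma 3.** *Every non-dormant arc of $G(I_x)$ from a near node to a far node is a bridge. A simple $1$–$n$ path of $G(I_x)$ with base cost below $2B$ consists of a path $P_1$ on near nodes, one bridge, and a path $P_2$ on far nodes. Moreover:*

*(i) Either $P_1$ has base cost at least $D(x)+hL+1$, or it is **regular**: it begins with $E_x$, up to the choice of parallel arcs, and then uses only transfers and track arcs.*

*(ii) If $P_2$ starts in level $j$, its base cost is at least $\sum_{j'>j}v_{j'}x_{j'}$. Equality requires that it use only road arcs and the entry links at positions $x_{j+1},\dots,x_h$.*

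## 4. Lower Bounds under Standard Feedback

### 4.1. Unique Shortest Paths

**Theorem 1.** *Let $k\ge2$, $L\ge2$, $M:=L^{\lfloor k/2\rfloor}$ and $T\ge M$. There is a network with at most $5k^2L$ arcs that has the following property. For every $\rho\ge1$, there are a box $\mathcal C^0$ and $M$ tie-free cost vectors in it, all with known routine arcs, such that every policy has*
$$\mathbb E[\tau_\rho]\ge (M-1)/2$$
*for at least one of these vectors.*

For this theorem take $d=1$ and $v_j=1$, and omit the superscript $\sigma$. Add a transfer $r_{h+1,0}\to q_{h,0}$, which is always active and has base cost $0$. For $j\in[h]$ and $i\in[L]$, add:

- the transfer $q_{j,i-1}\to q_{j-1,0}$, if $j\ge2$;
- the *upper bridge* $q_{j,i}\to r_{j,L}$;
- the *lower bridge* $q_{j,0}\to r_{j,i-1}$.

Under $c^\theta$, these arcs are active exactly when $i=\theta_j$. An active transfer has base cost $0$, and an active bridge of level $j$ has base cost $B+hL-\sum_{j'>j}\theta_{j'}$. The others are dormant and cost $U+1$, where $U:=\lceil2\rho B\rceil$. Finally, add a dormant *bypass* of cost $U$ from the origin to the destination.

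Give the public arcs the surcharges $2^{-2},2^{-3},\dots$, in a fixed order. Each active bridge, say of level $j$, defines an *escape route* from $r_{h+1,0}$ to the destination. The route follows tracks and active transfers to the bridge, crosses it, and follows road $j$ to its end. For $j'=j+1,\dots,h$, it then takes the cheapest arc of the entry link at position $\theta_{j'}$ and follows road $j'$ to its end.

Every escape route has base cost $B+hL$. We choose the surcharge of each active bridge so that
$$\text{every escape route costs exactly } B+hL+\tfrac12. \tag{2}$$
These surcharges are nonnegative by C1. The other private arcs have no surcharge.

The proof shows that the unique response to $I_x$, for $x\ne\theta$, is $E_x$ followed by an escape route. By (2), its cost is independent of $\theta$.

### 4.2. Distinct Path Costs

The preceding vectors have paths of equal cost, although two such paths are never shortest together. A second track removes these equalities as well.

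**Theorem 2.** *Let $k\ge3$, $L\ge2$, $M:=L^{\lfloor k/3\rfloor}$ and $T\ge M$. There are a network with at most $5k^2L$ arcs, a box $\mathcal C^0$, and $M$ path-distinct cost vectors in it, all with known routine arcs, such that every policy has $\mathbb E[\tau_1]\ge(M-1)/2$ for at least one of these vectors.*

Now take $d=2$ and $v_j=w_j+1$. The tracks form a two-state automaton, in which track 1 means that all coordinates read so far agree with $\theta$. Add a transfer $r_{h+1,0}\to q^1_{h,0}$, which is always active and has base cost $0$, together with the arcs of Table 2. Dormant arcs have base cost $2B$.

**Table 2** Private arcs for Theorem 2, for $2\le j\le h$ and $i\in[L]$

| Arc | Active | Base cost if active |
|---|---|---|
| $q^1_{j,i-1}\to q^1_{j-1,0}$ | if $i=\theta_j$ | $L-i$ |
| $q^1_{j,i-1}\to q^2_{j-1,0}$ | if $i\ne\theta_j$ | $L-i$ |
| $q^2_{j,i-1}\to q^2_{j-1,0}$ | always | $L-i$ |
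| $q^1_{1,i-1}\to r_{0,L}$ | if $i\ne\theta_1$ | $B+L-i$ |
| $q^2_{1,i-1}\to r_{0,L}$ | always | $B+L-i$ |

Connectors and gates have no surcharge. For $j\in[h]$ and $i\in[L]$, the active private arcs leaving $q^1_{j,i-1}$ or $q^2_{j,i-1}$ form the *class* $(j,i)$, which has at most two members. Every remaining arc is a class by itself.

Give the classes the surcharges $3^{-2},3^{-3},\dots$, with all arcs of a class receiving the same surcharge. List the dormant arcs last, and list the other classes in an order independent of $\theta$.

**Remark 1.** Taking $L=2$ in either theorem gives a lower bound of $2^{\Omega(\sqrt m)}$ when $k$ may grow. By Lemma 2, both theorems remain true if the path and its arc costs are revealed whenever fewer than $k$ arcs are blocked. ■

**Remark 2.** These are worst-case bounds. Both constructions use exact linear relations among costs, such as (2). We make no claim about randomly perturbed costs. ■

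## 5. A Nearly Matching Upper Bound with Known Routine Arcs

Throughout this section, costs are tie-free, routine arcs are known, and $k\ge2$. For $|J|\le k-1$, the interdictor can compute $P(J)$, since it is the shortest path of $G(J)$ among the arcs of known cost. She therefore knows the subnetwork $H$ of routine arcs. Let $\mathcal X$ be the family of sets of $k$ arcs that separate $1$ from $n$ in $H$.

**Theorem 3.** *For $k\ge2$ and tie-free costs with known routine arcs, there is a randomized policy with*
$$\mathbb E[\tau_n]\le 16\,\big(2k\log_2(2m)\big)^{k+1}\,m^{\lfloor k/2\rfloor+2}.$$
*The same bound holds for $\mathbb E[\tau_1]$ if $\mathcal X$ contains an optimal interdiction set.*

The bound counts periods and places no limit on computation. Example 1 shows that it fails with ties. Theorem 1, applied with $\rho=n$, shows that its exponent cannot be lowered below $\lfloor k/2\rfloor$.

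No $k-1$ arcs separate $H$, so $H$ contains $k$ arc-disjoint simple $1$–$n$ paths $Q_1,\dots,Q_k$. Each member of $\mathcal X$ has exactly one arc on each $Q_j$. We identify it with the vector $x\in[m]^k$ of the positions of these arcs, and again denote it by $I_x$. The family $\mathcal X$ is then closed under coordinatewise minimum and maximum. The exponent $k/2$ comes from the following fact about such families.

**Lemma 4.** *A subset of $[m]^k$ that is closed under coordinatewise minimum and maximum can be partitioned into at most*
$$\Gamma:=\big(2k\log_2(2m)\big)^k\,m^{\lfloor k/2\rfloor}$$
*product sets $X_1\times\dots\times X_k$.*

On each product set, the value function has few unknown parameters.

**Lemma 5.** *Let $X\subseteq\mathcal X$ be a product set. There are at most $(m+1)^2$ functions $\gamma_e:X\to\mathbb R\cup\{\infty\}$, known to the interdictor, and constants $\mu_e\in\mathbb R\cup\{\infty\}$, depending on $c$, such that*
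$$z(I_x)=\min_e\{\gamma_e(x)+\mu_e\}\qquad\text{for all }x\in X.$$
*For each $x$, exactly one index $e$ attains the minimum.*

The statement that exactly one index attains the minimum is a linear equation in suitable indicator variables. This lets the interdictor infer the values of almost all cuts from a small sample. The policy of Theorem 3 plays random cuts whose values she cannot yet infer.

## 6. Conclusions

With unique shortest paths, $O(m^2)$ periods suffice to match an oracle that has one unit less of budget. Matching an oracle with the same budget, even approximately, can take $\Omega(m^{\lfloor k/2\rfloor})$ periods for fixed $k$. Thus no information update or exploration rule can make the bound of Yang et al. (2021) polynomial in both $m$ and $k$, even on tie-free instances.

We have determined the exponent, up to an additive 2, for $n$-approximation with known routine arcs. For exact optimization on arbitrary tie-free instances, it remains between $\lfloor k/2\rfloor$ and $k$. It is also open whether the exponent $\lfloor k/3\rfloor$ for path-distinct costs can be raised.

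## Appendix A: Proofs

*Proof of Lemma 1.* Fix the policy's random choices and answer its decisions using $f$. Let $t_\theta$ be the first period in which it plays $I_\theta$, or $T+1$ if it never does. Against $c^\theta$ it makes the same decisions up to that period, so $\tau_\rho\ge t_\theta$.

The values $t_\theta$ that are at most $T$ are distinct nonnegative integers, and $T\ge M$. Hence the average of $t_\theta$ over $\theta$ is at least $(M-1)/2$. Taking expectations over the random choices proves the claim. ■

*Proof of Proposition 1.* Let $|J|\le k-1$ and $a\notin J$. By uniqueness, $z(J\cup\{a\})>z(J)$ exactly when $a\in P(J)$. Thus $m+1$ periods reveal $P(J)$ and its cost.

Let $V$ be the span of the incidence vectors of the paths revealed so far. The cost of every path in $V$ is known. Let $\hat z(J)\ge z(J)$ be the least cost of such a path avoiding $J$, or $\infty$ if there is none.

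In each round, choose $J$ maximizing $\hat z$ over $|J|\le k-1$, and reveal $P(J)$. If $P(J)\in V$, then $z(J)=\hat z(J)\ge z^*_{k-1}$, and we stop. Otherwise $\dim V$ increases. There are therefore at most $m+1$ rounds. ■

*Proof of Lemma 2.* We first find a public path in $G(I)$. This is immediate if a padding arc is unblocked, so suppose that none is. Since $I$ contains no $I_x$, some level $j$ has an unblocked road arc or gate at every position. Using tap and return links where needed, we can go from $r_{j,0}$ to $r_{j,L}$. Exit links lead from the origin to $r_{j,0}$, and entry links lead from $r_{j,L}$ to the destination. Hence $z(I)<B$, and a shortest path $P$ uses no bridge or dormant arc.

Suppose that $P$ uses a transfer, and let $j$ be the smallest level that it enters by one. Then $P$ never moves from level $j$ to level $j-1$. Its first visit to level $j$ starts at a node $r_{j,\alpha}$ and ends at a node $r_{j,\beta}$. From there it moves to level $j+1$ by an arc $e$ of an exit or entry link, whose base cost is at least $1$.

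Later, $P$ enters some $q^\sigma_{j,0}$ and follows that track. It can leave the track only by a return link, say to $r_{j,i}$ with $i\ge1$. In each of the following cases, we shorten a portion of $P$ that contains $e$.

- If $i\le\alpha$, then $P$ first entered level $j$ by an entry link from $r_{j-1,L}$. Go from $r_{j-1,L}$ directly to $r_{j,i}$, at base cost $v_ji\le v_j\alpha$.
- If $\alpha<i\le\beta$, then the first visit used the road arc or a gate at position $i$. It therefore passed through $r_{j,i}$ or some $q^{\sigma'}_{j,i}$. Go from that node to $r_{j,i}$ at base cost $0$.
- If $i>\beta$, then $\beta<L$, so $e$ belongs to the exit link at position $\beta+1$. The later passage along the track visits $p^\sigma_{j,\beta+1}$. Go there from $r_{j,\beta}$ by the tap link, whose base cost is one less than that of $e$.

Each replacement uses at most one arc of a link, which can be chosen unblocked. It lowers the base cost by at least $1$ and adds a surcharge below $1/2$. This contradicts the optimality of $P$. ■

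*Proof of Lemma 3.* Connectors, tap links and return links have both ends on the same side. Exit links and transfers end at near nodes, and entry links start at far nodes. A road arc or gate leads from near to far only at position $x_j$, where it is blocked. The padding arcs are blocked too. This proves the first claim.

A path of base cost below $2B$ has no dormant arc and at most one bridge. It starts near and ends far, so it has the stated form.

(i) The path $P_1$ ends at a $q$-node. Until it first takes a tap link or reaches $r_{h+1,0}$, it uses only road arcs and exit links, the latter at positions $y_j\le x_j$.

Suppose that a tap link comes first, at position $i$ of level $j$. It is followed by the gate at that position, whose head is near, so $i<x_j$. By (1), the base cost is at least
$$\sum_{j'\le j}w_{j'}(L+1-x_{j'})+w_j-1\ \ge\ D(x)-L\sum_{j'>j}w_{j'}+w_j-1\ =\ D(x)+hL+1 .$$

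Suppose instead that $P_1$ first reaches $r_{h+1,0}$. If $y\ne x$, its base cost is at least $D(x)+w_h=D(x)+hL+2$. If $y=x$, it has already visited every near $r$-node. It cannot then use a return link, so it is regular.

(ii) The path $P_2$ stays on far nodes, so it uses no exit link or transfer. It enters each level $j'>j$ by an entry link at a position at least $x_{j'}$. This gives the bound. It starts at an $r$-node and can reach a track only by a tap link, which has positive base cost. This gives the equality case. ■

*Proof of Theorem 1.* Each position of each level contributes $2(d+1)$ links, $2d+1$ other public arcs, and at most three private arcs. There are at most three further arcs. Since $(d+1)h\le k$,
$$m\le 2k(k+1)L+3kL+3\le5k^2L. \tag{3}$$

If $I$ is not one of the sets $I_x$, Lemma 2 shows that $z(I)<B$ and that $z(I)$ is independent of $\theta$. The shortest path is unique, because different public paths have costs with different fractional parts.

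Now consider $I_x$. In level $j$, the active upper bridge leads from near to far exactly when $x_j>\theta_j$. The active lower bridge does so exactly when $x_j<\theta_j$.

If $x=\theta$, Lemma 3 implies that every path uses a dormant arc. The bypass is then the unique shortest path, and $z(I_\theta)=U$.

Let $x\ne\theta$, and let $j^*$ be the largest index with $x_{j^*}\ne\theta_{j^*}$. Let $P_x$ be $E_x$ followed by the escape route through the near-to-far bridge of level $j^*$. Since $x_j=\theta_j$ for $j>j^*$, this path avoids $I_x$. By (2), its cost is
$$c(E_x)+B+hL+\tfrac12\ <\ D(x)+B+hL+1\ <\ 2B. \tag{4}$$

A shortest path $P$ therefore has base cost at most $D(x)+B+hL$, and Lemma 3 applies. Let $j$ be the level of its bridge, so that $x_j\ne\theta_j$. The bridge has base cost at least $B$, so $P_1$ is regular.

For each $j'>j$, the path $P_1$ leaves track $j'$ from the near node $q_{j',\theta_{j'}-1}$. Hence $x_{j'}\ge\theta_{j'}$. By Lemma 3(ii), the base cost of $P$ is at least
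$$D(x)+B+hL+\sum_{j'>j}(x_{j'}-\theta_{j'}).$$
Every term of the sum must vanish. Thus $j=j^*$, and equality holds in Lemma 3(ii). It follows that $P$ agrees with $P_x$ up to the choice of parallel arcs. Each link has a unique cheapest arc, so $P=P_x$.

We conclude that $c^\theta$ is tie-free. For $I\ne I_\theta$, Lemma 2 and (4) show that $z(I)$ is independent of $\theta$ and that $\rho z(I)<2\rho B\le U$. Lemma 1 completes the proof. ■

*Proof of Theorem 2.* The count (3) holds here too. The surcharges of all arcs sum to at most $2\sum_{s\ge2}3^{-s}=1/3$.

First we show that $c^\theta$ is path-distinct. The ternary digits of the fractional part of a path's cost give the number of arcs that it uses from each class. It suffices to recover the path from these numbers. Only the track arcs and the members of the classes $(j,i)$ are in doubt.

Process the levels in the order $j=h,\dots,1$. By induction, we know which arcs of the path enter each track of level $j$. We also know which return links and dormant arcs leave it. Flow conservation then gives the number of active private arcs by which the path leaves each track.

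These arcs have distinct heads, because the path is simple. There are thus at most two of them in level $j$, and at most one if $j=1$. If there is one, its track and class identify it. If there are two, one has head $q^1_{j-1,0}$, so it is the arc from $q^1_{j,\theta_j-1}$. The remaining track and class counts identify the other. Finally, flow conservation along each track determines the connectors and gates used. Hence the cost determines the path.

Next we evaluate $z(I_x)$. Since $v_j=w_j+1$, the number
$$F:=D(x)+\sum_j(L-x_j)+B+\sum_jv_jx_j$$
does not depend on $x$, and $B<F<2B$.

Consider a path of $G(I_x)$ with base cost at most $F$. Its bridge ends in level $0$, so $P_2$ has base cost at least $\sum_jv_jx_j$. By Lemma 3(i), $P_1$ is regular. The path therefore leaves a track of each level $j$ from a near node $q^\sigma_{j,y_j-1}$, where $y_j\le x_j$. Its base cost is at least $F+\sum_j(x_j-y_j)$. Hence $y=x$, and equality holds in Lemma 3(ii).

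By Table 2, a route of active arcs with these departure positions exists exactly when $x\neq\theta$. Consequently $z(I_\theta)\ge F+1$, while $z(I_x)<F+1$ for $x\ne\theta$.

In the latter case, the shortest path incurs the surcharges of $E_x$, the first transfer, the classes $(j,x_j)$, and the cheapest path described in Lemma 3(ii). None of these depends on $\theta$. Lemma 2 covers all other interdiction sets, and Lemma 1 applies with $\rho=1$. ■

*Proof of Lemma 4.* Call the set $\mathcal X$, and let $Y_i$ be its projection on coordinate $i$. For $v\in Y_i$, take the least member of $\mathcal X$ whose $i$th coordinate is at least $v$. Its $i$th coordinate equals $v$; denote its $j$th coordinate by $\phi_{ij}(v)$. Each function $\phi_{ij}$ is nondecreasing.

A vector $x\in\prod_jY_j$ belongs to $\mathcal X$ if and only if
$$\phi_{ij}(x_i)\le x_j\qquad\text{for all }i\ne j. \tag{5}$$
Necessity is clear. For sufficiency, (5) makes $x$ the coordinatewise maximum of the $k$ least members associated with $x_1,\dots,x_k$.

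For $x\in\mathcal X$ and $i\ne j$, let $\kappa_{ij}(x)$ be the unique integer in $[\phi_{ij}(x_i),x_j]$ that is divisible by the highest power of two. If $\kappa$ is an odd multiple of $2^s$, then $\kappa_{ij}(x)=\kappa$ if and only if
$$\kappa-2^s<\phi_{ij}(x_i)\le\kappa\qquad\text{and}\qquad\kappa\le x_j<\kappa+2^s. \tag{6}$$
The first condition restricts $x_i$ to an interval of $Y_i$, and the second restricts $x_j$ to an interval of $Y_j$. Together they imply the corresponding inequality in (5). Grouping the members of $\mathcal X$ by their labels $(\kappa_{ij})_{i\neq j}$ therefore gives a partition into product sets.

We count the parts through their least elements. Let $x$ be the least element of a part. Coordinate $j$ is subject to $2(k-1)$ interval conditions, and $x_j$ is the least element of one of these intervals. Record one such condition by its partner coordinate $i\ne j$, the order of the pair, and the exponent $s$. There are at most $2k\log_2(2m)$ possible records for each $j$.

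Given the record of $j$, the value $x_i$ of its partner determines the label $\kappa$. Indeed, by (6), $\kappa$ is obtained by rounding $\phi_{ij}(x_i)$ up, or $x_i$ down, to a multiple of $2^s$, according to the order of the pair. The label in turn determines $x_j$.

The map sending each $j$ to its partner has no fixed point, so it has at most $\lfloor k/2\rfloor$ cycles. The records, together with one coordinate of $x$ from each cycle, determine $x$. There are thus at most $\Gamma$ parts. ■

*Proof of Lemma 5.* Regard each factor $X_j$ as a set of arcs of $Q_j$, and let $W:=\bigcup_jX_j$. Fix $x\in X$. Call an arc of $X_j$ *early* if it precedes $x_j$ on $Q_j$, and *late* if it follows $x_j$.

Let $R_j:=P(I_x\setminus\{x_j\})$, a known path of $H$. It contains every arc of $X_j$, because replacing $x_j$ by any of them gives a member of $\mathcal X$.

The part of $R_j$ before $x_j$ contains no late arc of any factor. Otherwise, we could continue from that arc along its path $Q_{j'}$ and reach $n$ in $H$ while avoiding $I_x$. Symmetrically, the part of $R_j$ after $x_j$ contains no early arc.

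For an early arc $a\in X_j$, let $\Pi_a$ be the initial part of $R_j$ ending with $a$. For a late arc $b\in X_j$, let $\Sigma_b$ be the final part of $R_j$ starting with $b$. Both avoid $I_x$, and both are cheapest paths between their endpoints in $G(I_x)$. We also allow a dummy early arc, for which $\Pi_a$ is the trivial path at node $1$, and a dummy late arc, for which $\Sigma_b$ is the trivial path at node $n$.

For a pair $e=(a,b)$, set $\gamma_e(x):=c(\Pi_a)+c(\Sigma_b)$ if $a$ is early and $b$ is late, and $\gamma_e(x):=\infty$ otherwise. Let $\mu_e$ be the distance in $G(W)$ from the head of $a$ to the tail of $b$, using nodes $1$ and $n$ for the dummies.

Each finite sum $\gamma_e(x)+\mu_e$ is the cost of a $1$–$n$ walk in $G(I_x)$ whose last early arc is $a$ and whose first late arc is $b$. Since cycles have positive cost, the only walk of cost at most $z(I_x)$ is $P(I_x)$. Hence every sum is at least $z(I_x)$, and at most one equals it.

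Conversely, let $a$ be the last early arc of $P(I_x)$ and $b$ its first late arc, taking dummies where necessary. Replacing the initial part of $P(I_x)$ through $a$ by $\Pi_a$ does not increase the cost, so that part equals $\Pi_a$. Likewise, the final part from $b$ equals $\Sigma_b$. Since $\Pi_a$ has no late arc, $a$ precedes $b$, and the portion between them avoids $W$. Thus $\gamma_e(x)+\mu_e\le z(I_x)$ for $e=(a,b)$. ■

*Proof of Theorem 3.* We first check that Lemma 4 applies. For $x\in\mathcal X$, let $S_x$ be the set of nodes reachable from $1$ in $H$ without using $I_x$. The nodes of $Q_j$ in $S_x$ are exactly those before arc $x_j$. An arc of $H$ leaving $S_x\cap S_y$ lies in $I_x\cup I_y$, hence on some $Q_j$, where its position must be $\min(x_j,y_j)$. Thus the coordinatewise minimum of $x$ and $y$ lies in $\mathcal X$. The same argument with $S_x\cup S_y$ handles the maximum.

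Call a vector in $\mathcal C^0$ *admissible* if it satisfies the assumptions of the theorem. All admissible vectors have the same paths $P(J)$ for $|J|<k$, hence the same $H$ and the same functions $\gamma_e$. A set $S\subseteq\mathcal X$ *determines* $x$ if every admissible vector that gives the true values on $S$ also gives the true value of $I_x$.

We claim that every $S\subseteq\mathcal X$ has a subset of size at most $\Delta:=\lfloor2(m+1)^2\Gamma\rfloor$ that determines all of $S$. By Lemma 4, it suffices to find $2(m+1)^2$ such elements when $S$ lies in one product set.

Discard the indices $e$ for which $\gamma_e$ is infinite throughout $S$. For the others, define
$$g_e:=\max_{x\in S}\{z(I_x)-\gamma_e(x)\}.$$
Let $\chi(x)$ be the 0–1 vector indicating the indices $e$ with $\gamma_e(x)+g_e=z(I_x)$. Choose $S_0\subseteq S$ to contain one maximizer for each $e$, together with elements whose vectors $\chi(x)$ form a basis of the span of $\{\chi(x):x\in S\}$. Then $|S_0|\le2(m+1)^2$.

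Let $\hat c$ be an admissible vector that gives the true values on $S_0$, with constants $\hat\mu_e$ and value function $\hat z$. The maximizers force $\hat\mu_e\ge g_e$. Let $\hat y$ indicate the indices with $\hat\mu_e=g_e$. For $x\in S$,
$$\gamma_e(x)+\hat\mu_e\ \ge\ \gamma_e(x)+g_e\ \ge\ z(I_x),$$
with equality throughout exactly when $\chi_e(x)\hat y_e=1$. By the uniqueness in Lemma 5, $\chi(x)\cdot\hat y$ equals $1$ if $\hat z(I_x)=z(I_x)$, and equals $0$ otherwise.

The true cost vector yields, in the same way, a vector $y$ with $\chi(x)\cdot y=1$ for all $x\in S$. Hence $\chi(x)\cdot(\hat y-y)=0$ on $S_0$, and by linearity on all of $S$. Therefore $\hat z(I_x)=z(I_x)$ for all $x\in S$, which proves the claim.

The policy works in phases. Let $Z\subseteq\mathcal X$ be the set of cuts not determined by past observations. While $Z$ is nonempty, she plays $2\Delta$ independent uniform samples from $Z$, and then updates $Z$.

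By the claim, among any $2\Delta+1$ samples, at most $\Delta$ are not determined by the others. By symmetry, one further sample would be undetermined with probability at most $1/2$. Each phase therefore at least halves $|Z|$ in expectation. As $|\mathcal X|\le m^k$, the expected number of phases is at most
$$\sum_{s\ge0}\min\{1,m^k2^{-s}\}\ \le\ k\log_2m+3\ \le\ 2k\log_2(2m).$$
Multiplying by $2\Delta\le16m^2\Gamma$ gives the stated bound on the length of the exploration.

Afterwards she knows the value of every member of $\mathcal X$, and of every set of at most $k-1$ arcs. She plays the best of these in all remaining periods. This is optimal if $\mathcal X$ contains an optimal set.

Otherwise, an optimal set leaves some $1$–$n$ path of $H$ unblocked. Every arc of $H$ lies on a path of cost at most $z^*_{k-1}$, so $z^*_k\le(n-1)z^*_{k-1}$. Her decision has value at least $z^*_{k-1}$, and is therefore within a factor $n$ of the optimum. ■
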